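\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\NS}{\mathrm{NS}}
\newcommand{\SSE}{\mathrm{SSE}}
\newcommand{\intO}{\int_{\Omega}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{Sharp spectral bounds for finite element methods with strain smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee and Park proved that the stiffness matrices of the edge-based smoothed finite element method (ES-FEM) and the strain-smoothed element method (SSE) are spectrally equivalent to the standard one. Their theorem concerns the Poisson problem on quasi-uniform planar meshes, and its lower constant is unspecified.
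We give an explicit bound for every eigenvalue on an arbitrary conforming simplicial mesh in $\R^d$. It applies to diffusion and linear elasticity, with smoothing over faces of any dimension from $1$ to $d-1$.
With a laminate rule at material interfaces, the bound is independent of the coefficient contrast. For the smallest eigenvalue it is the best such bound whenever the worst element is interior.
For the planar Poisson problem with all angles at most $\gamma\in[\pi/2,\pi)$, the relative condition numbers of the ES-FEM and SSE are at most $3/(1+\cos\gamma)$ and $12/((1+\cos\gamma)(2+\cos\gamma))$. Both values are optimal for $\gamma=\pi/2$ and $2\pi/3$, and optimal up to an absolute factor for every $\gamma$.
For homogeneous materials and smoothing over facets, we also prove equivalence with no angle condition on a class of meshes that contains all Alfeld refinements.
Finally, we show how to correct a standard preconditioner for badly shaped elements.
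\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{Sec:Introduction}
Strain smoothing softens a low-order finite element model by replacing its strain with local averages, while keeping the same unknowns.
The technique originates in mesh-free methods~\cite{CWYY} and was brought to the finite element method (FEM) in~\cite{LDN}.
Averaging around edges, faces, and nodes gives the edge-based (ES-FEM), face-based (FS-FEM), and node-based (NS-FEM) smoothed methods~\cite{LNL,NLLZ,LNNL}. The strain-smoothed element method (SSE) adds a second averaging inside each element~\cite{LL}.
These operations can be written in terms of orthogonal projections~\cite{LNN,LP21}, so they never increase the energy.
The question that matters for stability and for iterative solvers is how much energy they can remove.

The closest earlier work is that of Lee and Park~\cite{LP}.
For the Poisson problem on quasi-uniform planar triangulations, they proved
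\begin{equation}
\label{LP}
\underline{C}\,u^TKu\le u^T\bar Ku\le u^TKu,
\end{equation}
where $K$ is the standard stiffness matrix, $\bar K$ is that of the ES-FEM or SSE, and $\underline C>0$ does not depend on the mesh size~\cite[Theorems~3.2 and~3.4]{LP}.
Hence preconditioners for $K$ remain effective for $\bar K$.
Their proof identifies the kernel of a local form and then uses scaling. It gives no value for $\underline C$ and does not apply to degenerating element shapes.
They treated elasticity numerically and proposed high-contrast coefficients for future study.
We are not aware of a later improvement of~\eqref{LP}.

In this paper, we determine the constant in~\eqref{LP} that is uniform in the coefficient, and the mesh conditions on which it depends.
We attach to each element a small explicit matrix. Theorem~\ref{Thm:main} states that the $j$th eigenvalue of $K^{-1}\bar K$ is at least the $j$th smallest eigenvalue of these matrices taken together.
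This holds on every simplicial mesh in every dimension $d\ge2$, for diffusion and elasticity, and for smoothing over faces of dimension $1\le k\le d-1$. A corresponding bound holds for the planar SSE.
At material interfaces we use a laminate rule, which is ordinary smoothing wherever the material is constant.
The bound is then independent of the contrast. For the smallest eigenvalue it is the best bound with this property, provided that the worst element does not touch the boundary.
In the plane, it follows that contrast-independent equivalence is governed by the maximum angle condition for isotropic diffusion and by the minimum angle condition for isotropic elasticity. Each condition is sufficient, and each is necessary on the interior elements.

For the matrices considered in~\cite{LP}, we obtain
\[
\kappa(K^{-1}\bar K_{\ES})\le\frac{3}{1+\cos\gamma},\qquad
\kappa(K^{-1}\bar K_{\SSE})\le\frac{12}{(1+\cos\gamma)(2+\cos\gamma)}
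\]
whenever all angles are at most $\gamma\in[\pi/2,\pi)$. Neither quasi-uniformity nor shape regularity is assumed.
On nonobtuse meshes the bounds are $3$ and $6$, and these numbers cannot be lowered even for a constant coefficient.
For general $\gamma$, the bounds are optimal up to factors $7/2$ and $14$ (Theorem~\ref{Thm:sharp}).

More is true for homogeneous materials and smoothing over facets.
Theorem~\ref{Thm:patch} gives equivalence under a covering condition that allows arbitrarily flat elements.
Theorem~\ref{Thm:Korn} reduces clamped isotropic elasticity to the Poisson problem, so that in the plane the maximum angle condition suffices there too.
We also remove all mesh assumptions from the planar Poincar\'e--Friedrichs inequality of~\cite{LP}.

Several ingredients have precedents.
Continuity of tangential derivatives is used qualitatively in~\cite[Lemma~3.1]{LP}, and it underlies the stability proofs for the Taylor--Hood element~\cite{BP,Verfurth}.
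Angle conditions come from interpolation theory~\cite{BA,Jamet}.
Laminate averaging is familiar from composite voxels and related finite element schemes~\cite{KMS,DWS}.
The role of odd cycles is known for the signless graph Laplacian~\cite{DR}, and a discrete Korn identity is known for discrete duality finite volumes~\cite{Krell}.
Our corrected preconditioner has the balancing form of~\cite{Mandel}.

Section~\ref{Sec:FEM} defines the methods, and Section~\ref{Sec:Spectral} proves the spectral bounds.
Section~\ref{Sec:Improvement} applies them to preconditioning.
Section~\ref{Sec:Examples} constructs extremal meshes for the Poisson problem.
The NS-FEM is discussed in Section~\ref{Sec:NS}, and Section~\ref{Sec:Conclusion} lists what remains open.

\section{Finite element methods with strain smoothing}
\label{Sec:FEM}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected Lipschitz polytope, and let $\cT_h$ be any conforming mesh of closed simplices.
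A \emph{facet} is a face of dimension $d-1$, and an element is \emph{interior} if it does not meet $\partial\Omega$.
The Dirichlet boundary $\Gamma_D$ is a nonempty union of boundary facets.
We identify finite element functions with their nodal vectors and list eigenvalues $\lambda_1\le\lambda_2\le\cdots$ in increasing order. We write $\kappa=\lambda_{\max}/\lambda_{\min}$, and $A\le B$ if $B-A$ is positive semidefinite.

\subsection{Standard finite element method}
We treat two problems at once.
For \emph{diffusion}, $u$ is scalar, $\epsilon(u)=\nabla u$, and $X=\R^d$.
For \emph{elasticity}, $u$ is $\R^d$-valued, $\epsilon(u)=(\nabla u+\nabla u^T)/2$, and $X$ is the space of symmetric matrices with the Frobenius product.
Let $V_h\ne\{0\}$ be the space of continuous piecewise linear functions vanishing on $\Gamma_D$.

The material tensor on $e\in\cT_h$ is $a_eD_e$, where $D_e$ is symmetric positive definite on $X$ and $a_e>0$ is a scalar that carries the contrast. Put
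\[
\langle\xi,\zeta\rangle_e=D_e\xi\cdot\zeta,\qquad
(\eta,\zeta)=\sum_{e\in\cT_h}a_e\int_e\langle\eta,\zeta\rangle_e\,dx,
\]
with norms $|\cdot|_e$ and $\|\cdot\|$.
The standard stiffness matrix is defined by $u^TKv=(\epsilon(u),\epsilon(v))$, and it is positive definite.

\emph{Isotropic diffusion} means $D_e=I$, and the \emph{Poisson problem} is the case $a\equiv1$ of it.
\emph{Isotropic elasticity} means $D_e\xi=2\mu\xi+\lambda(\tr\xi)I$ with constants $\mu>0$ and $\lambda\ge0$.
The material is \emph{homogeneous} if $a\equiv1$ and $D_e$ does not depend on $e$.

\subsection{Smoothing over edges and faces}
Fix $1\le k\le d-1$. An element $e$ has $n_k=\binom{d+1}{k+1}$ faces of dimension $k$.
For such a face $F$, let the cell $e_F$ consist of the points of $e$ whose $k+1$ largest barycentric coordinates belong to the nodes of $F$. By symmetry, $|e_F|=|e|/n_k$.
The smoothing domain of $F$ is $s_F=\bigcup_{e\supset F}e_F$.
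The ES-FEM corresponds to $k=1$, and the FS-FEM to $(d,k)=(3,2)$.

Let $W$ be the space of $X$-valued fields that are constant on each cell, and let $W_0\subset W$ consist of those that are constant on each element. Define
\[
N_F=\begin{cases}
\{\xi\in X: t\cdot\xi=0\text{ for all $t$ tangent to }F\}&\text{for diffusion},\\
\{\xi\in X: t^T\xi t=0\text{ for all $t$ tangent to }F\}&\text{for elasticity},
\end{cases}
\]
and
\[
Z=\Big\{\zeta\in W:\ \zeta\text{ takes values in $N_F$ on $s_F$ and }\int_{s_F}\zeta\,dx=0\text{ for every }F\Big\}.
\]
Let $P$ be the $(\cdot,\cdot)$-orthogonal projection of $W$ onto $Z^\perp$. It acts separately on each smoothing domain. The smoothed stiffness matrix is defined by
\begin{equation}
\label{Kbar}
u^T\bar Kv=(P\epsilon(u),P\epsilon(v)).
\end{equation}
The next lemma shows that this is the usual method away from material interfaces.

\begin{lemma}
\label{Lem:average}
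If $a_eD_e$ is the same for all $e\supset F$, then on $s_F$ the field $P\epsilon(u)$ equals the average $\bar\epsilon_F$ of $\epsilon(u)$ over $s_F$.
\end{lemma}
\begin{proof}
For $t$ tangent to $F$, the quantity $t\cdot\nabla u$ (for elasticity, $t^T\epsilon(u)t=t\cdot\partial_tu$) depends only on $u|_F$. It is therefore the same on all $e\supset F$.
Thus $\epsilon(u)-\bar\epsilon_F$ takes values in $N_F$ on $s_F$ and has mean zero there.
Since the material is constant on $s_F$, the constant $\bar\epsilon_F$ is orthogonal on $s_F$ to all fields of mean zero.
\end{proof}

In particular, for the planar Poisson problem $\bar K$ is the matrix $\bar K_{\ES}$ of~\cite{LP}.
For isotropic diffusion with variable $a$, let $\Pi_F$ be the orthogonal projection onto the tangent space of $F$. Let $a_A$ and $a_H$ be the arithmetic and harmonic means of $a$ over $s_F$.
The same verification gives $P\epsilon(u)=\Pi_F\bar\epsilon_F+(a_H/a)(I-\Pi_F)\bar\epsilon_F$, so $s_F$ contributes the energy
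\[
|s_F|\big(a_A|\Pi_F\bar\epsilon_F|^2+a_H|(I-\Pi_F)\bar\epsilon_F|^2\big).
\]
When $F$ is a facet, this is the energy of a laminate with layers parallel to $F$. We therefore call~\eqref{Kbar} the \emph{laminate rule}.

\subsection{Strain-smoothed element method}
Every statement about the SSE assumes $d=2$ and $k=1$.
Let $\eta_1,\eta_2,\eta_3$ be the values of $P\epsilon(u)$ on the three cells of $e$, with $\eta_0=\eta_3$. Following~\cite{LL,LP}, we set
\[
u^T\bar K_{\SSE}u=\sum_{e\in\cT_h}\frac{a_e|e|}{3}\sum_{i=1}^3\Big|\frac{\eta_{i-1}+\eta_i}{2}\Big|_e^2 .
\]
Let $P_0$ be averaging over elements, which is the orthogonal projection of $W$ onto $W_0$.
If $\bar\eta$ is the mean of the $\eta_i$, the three vectors in the inner sum are $\bar\eta-(\eta_j-\bar\eta)/2$, $j=1,2,3$. Expanding the squares gives
\begin{equation}
\label{SSE}
u^T\bar K_{\SSE}u=\tfrac14\|P\epsilon(u)\|^2+\tfrac34\|P_0P\epsilon(u)\|^2 .
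\end{equation}

\section{Spectral equivalence among stiffness matrices}
\label{Sec:Spectral}

\subsection{Bounds on arbitrary meshes}
Let $Q_{e,F}$ be the $\langle\cdot,\cdot\rangle_e$-orthogonal projection of $X$ with kernel $N_F$, and put
\begin{equation}
\label{Me}
M_e=\frac1{n_k}\sum_{F\subset e}Q_{e,F},\qquad c_e=\lambda_{\min}(M_e),\qquad c=\min_{e\in\cT_h}c_e .
\end{equation}
The matrix $M_e$ depends on $D_e$ and on the directions of the faces of $e$. It does not depend on $a$, on the size of $e$, or on other elements.
Let $M$ be the self-adjoint operator on $W_0$ that acts as $M_e$ on $e$. Its eigenvalues $\rho_1\le\rho_2\le\cdots$ are those of all the $M_e$, counted with multiplicity, and $\rho_1=c$.

\begin{lemma}
\label{Lem:local}
We have $c_e>0$. For $u\in V_h$ and $\xi=\epsilon(u)|_e$,
\[
\int_e|P\epsilon(u)|_e^2\,dx\ge|e|\,\langle M_e\xi,\xi\rangle_e .
\]
\end{lemma}
\begin{proof}
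On $e_F$, the field $P\epsilon(u)$ differs from $\xi$ by an element of $N_F$. Its squared norm is therefore at least $|Q_{e,F}\xi|_e^2=\langle Q_{e,F}\xi,\xi\rangle_e$. Summing over the cells proves the inequality.

If $\langle M_e\xi,\xi\rangle_e=0$, then $\xi\in N_F$ for all $F\subset e$.
The edge vectors $t_1,\dots,t_d$ issuing from one node form a basis, and each $t_i-t_j$, $i\ne j$, is also an edge vector. Since $k\ge1$, each edge lies in some $F$.
For diffusion we get $t_i\cdot\xi=0$ for all $i$. For elasticity, polarization gives $t_i^T\xi t_j=0$ for all $i,j$. In both cases $\xi=0$.
\end{proof}

The SSE is handled by a comparison that needs no geometry. For $u\ne0$, write
\[
r(u)=\frac{u^T\bar Ku}{u^TKu},\qquad r_{\SSE}(u)=\frac{u^T\bar K_{\SSE}u}{u^TKu},\qquad\text{and let}\quad \varphi(s)=\frac{s(1+3s)}4 .
\]

\begin{lemma}
\label{Lem:SSE}
We have $\varphi(r(u))\le r_{\SSE}(u)\le r(u)$ for all $u\ne 0$. In particular, $\frac14\bar K\le\bar K_{\SSE}\le\bar K$.
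\end{lemma}
\begin{proof}
Let $\epsilon=\epsilon(u)$ and normalize $\|\epsilon\|=1$. Since $\epsilon\in W_0$,
\[
r(u)=(P\epsilon,\epsilon)=(P_0P\epsilon,\epsilon)\le\|P_0P\epsilon\|\le\|P\epsilon\|=r(u)^{1/2}.
\]
Insert these two bounds for $\|P_0P\epsilon\|$ into~\eqref{SSE}.
\end{proof}

We can now state the main result. Set $\beta=1-\dim N_F/\dim X$, which is $k/d$ for diffusion and $k(k+1)/(d(d+1))$ for elasticity.

\begin{theorem}
\label{Thm:main}
Let $\cT_h$ and the tensors $D_e$ be arbitrary.
\begin{itemize}
\item[(a)] For every coefficient $a$ and $1\le j\le\dim V_h$,
\[
\rho_j\le\lambda_j(K^{-1}\bar K)\le1,\qquad \varphi(\rho_j)\le\lambda_j(K^{-1}\bar K_{\SSE})\le1 .
\]
In particular, $cK\le\bar K\le K$ and $\varphi(c)K\le\bar K_{\SSE}\le K$.
\item[(b)] For every interior element $e$,
\begin{align*}
\inf_a\lambda_{\min}(K^{-1}\bar K)&\le c_e,& \sup_a\kappa(K^{-1}\bar K)&\ge\beta/c_e,\\
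\inf_a\lambda_{\min}(K^{-1}\bar K_{\SSE})&\le\varphi(c_e),& \sup_a\kappa(K^{-1}\bar K_{\SSE})&\ge\varphi(\beta)/\varphi(c_e).
\end{align*}
Hence, if $c$ is attained at an interior element, the two infima equal $c$ and $\varphi(c)$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $P$ is an orthogonal projection, $r(u)\le1$. Multiplying the inequality of Lemma~\ref{Lem:local} by $a_e$ and summing gives
\begin{equation}
\label{global}
u^T\bar Ku\ge(M\epsilon(u),\epsilon(u)).
\end{equation}
The map $u\mapsto\epsilon(u)$ is an isometry from $V_h$, with the $K$-norm, into $W_0$.
Thus on each $j$-dimensional subspace of $V_h$ the maximum of $r$ is at least $\rho_j$, by the min-max principle for $M$.
By Lemma~\ref{Lem:SSE} and the monotonicity of $\varphi$, the maximum of $r_{\SSE}$ there is at least $\varphi(\rho_j)$.
The min-max principle on $V_h$ now proves (a).

(b) Let $a=1$ on $e$ and $a=t$ on all other elements. We will let $t\to0$.
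Take an eigenpair $M_e\xi=\rho\xi$ with $|e|\,|\xi|_e^2=1$.
All nodes of $e$ are free, so there is $u\in V_h$ with $\epsilon(u)|_e=\xi$.
For each $k$-face $F$ of $e$, choose another element $e'\supset F$ and put
\[
\zeta=\xi-Q_{e,F}\xi\ \text{ on }e_F,\qquad
\zeta=-\frac{|e|}{|e'|}(\xi-Q_{e,F}\xi)\ \text{ on }e'_F .
\]
Set $\zeta=0$ on all remaining cells. Then $\zeta\in Z$.
The field $\eta=\epsilon(u)-\zeta$ does not depend on $t$. It equals $Q_{e,F}\xi$ on $e_F$, so its mean over $e$ is $\rho\xi$. Consequently,
\[
\|\epsilon(u)\|^2=1+O(t),\qquad\|\eta\|^2=\rho+O(t),\qquad\|P_0\eta\|^2=\rho^2+O(t).
\]
We have $P\eta=P\epsilon(u)$, and $\|P\epsilon(u)\|^2\ge\rho$ by Lemma~\ref{Lem:local}. Hence
\[
\|\eta-P\epsilon(u)\|^2=\|\eta\|^2-\|P\epsilon(u)\|^2=O(t).
\]
It follows that $r(u)\to\rho$ and, by~\eqref{SSE}, that $r_{\SSE}(u)\to\varphi(\rho)$.
Apply this to the smallest and the largest eigenvalue of $M_e$. The latter is at least $\tr M_e/\dim X=\beta$, and (b) follows.
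\end{proof}

\begin{remark}
For $\bar K$, the infimum can be identified on every mesh.
Replace $Q_{e,F}$ by the identity whenever $F$ lies in no other element. Let $\tilde c_e$ be the minimal Rayleigh quotient of the resulting $M_e$ over the nonzero strains $\epsilon(u)|_e$, $u\in V_h$, omitting elements that have none.
No smoothing takes place at an unshared face, so the proof above, with $\zeta=0$ at such faces, gives $\inf_a\lambda_{\min}(K^{-1}\bar K)=\min_e\tilde c_e$.
\end{remark}

\begin{remark}
The proof of (a) remains valid if $Z$ is replaced by any subspace of it. Thus (a) also covers the alternative to the laminate rule in which smoothing domains are cut along material interfaces.
\end{remark}

\subsection{Angle conditions}
We next evaluate $c_e$ for a triangle with angles $\theta_1\le\theta_2\le\theta_3$.

\begin{proposition}
\label{Prop:angles}
Let $d=2$ and $k=1$.
\begin{itemize}
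\item[(a)] For isotropic diffusion, $M_e$ has the eigenvalues $c_e$ and $1-c_e$, where
\[
c_e=\frac12-\frac16\sqrt{1-8\cos\theta_1\cos\theta_2\cos\theta_3}.
\]
If $\theta_3\le\pi/2$, then $c_e\ge1/3$. If $\theta_3\ge\pi/2$, then $\frac13(1+\cos\theta_3)\le c_e\le\frac13\sin^2\theta_3$.
\item[(b)] For isotropic elasticity, with $s=\sin\theta_1\sin\theta_2$,
\[
\frac{4\mu}{33(\lambda+2\mu)}\,s^2\le c_e\le\min\Big\{\frac43s^2,\ \frac{\mu}{\lambda+2\mu}\Big\}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
Let $t_i=(\cos\phi_i,\sin\phi_i)$ be the unit tangents of the edges, and put $z_i=(\cos2\phi_i,\sin2\phi_i)$.

(a) Here $M_e=\frac13\sum_it_it_i^T$, whose eigenvalues are $\frac12\pm\frac16|z_1+z_2+z_3|$. Moreover,
\[
|z_1+z_2+z_3|^2=3+2\sum_i\cos2\theta_i=1-8\cos\theta_1\cos\theta_2\cos\theta_3 .
\]
This is at most $1$ if $\theta_3\le\pi/2$.
Suppose that $x=-\cos\theta_3\ge0$. Then $\cos\theta_1\cos\theta_2=\frac12(\cos(\theta_2-\theta_1)+x)$ lies between $x$ and $(1+x)/2$.
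The radicand therefore lies between $1+8x^2\ge(1+2x^2)^2$ and $(1+2x)^2$, which gives both bounds.

(b) Write $\xi=pI+\left[\begin{smallmatrix}q_1&q_2\\q_2&-q_1\end{smallmatrix}\right]$. Then
\[
|\xi|_e^2=4(\lambda+\mu)p^2+4\mu|q|^2,\qquad v_i:=t_i^T\xi t_i=p+q\cdot z_i .
\]
The squared $|\cdot|_e$-distance from $\xi$ to the plane $\{v_i=0\}$ is $E_*v_i^2$, where $E_*=4\mu(\lambda+\mu)/(\lambda+2\mu)\le4\mu$. With $v=(v_1,v_2,v_3)$, we obtain
\[
c_e=\min_{(p,q)\ne0}\frac{E_*|v|^2}{3\,(4(\lambda+\mu)p^2+4\mu|q|^2)} .
\]
The triangle $z_1z_2z_3$ is inscribed in the unit circle and has side lengths $2\sin\theta_i$. Its width, which is its smallest height, is therefore $w=2s\le3/2$.
Hence $w|q|\le\max_{i,j}|v_i-v_j|\le\sqrt2|v|$, and $|p|\le|v|+|q|\le3|v|/w$.
This gives $|\xi|_e^2\le44(\lambda+\mu)|v|^2/w^2$, which is the lower bound.

For the first upper bound, take a unit vector $q$ normal to the longest side of $z_1z_2z_3$, and choose $p$ so that two of the $v_i$ vanish. Then $|v|=w$, so $c_e\le w^2/3$. For the second, take $q=0$.
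\end{proof}

A family of triangulations satisfies the maximum angle condition if its angles are bounded away from $\pi$, and the minimum angle condition if they are bounded away from $0$.

\begin{corollary}
\label{Cor:angles}
Let $d=2$ and $k=1$.
\begin{itemize}
\item[(a)] For isotropic diffusion with any $a$, if all angles are at most $\gamma\in[\pi/2,\pi)$, then
\[
\kappa(K^{-1}\bar K)\le\frac3{1+\cos\gamma},\qquad
\kappa(K^{-1}\bar K_{\SSE})\le\frac{12}{(1+\cos\gamma)(2+\cos\gamma)} .
\]
\item[(b)] For isotropic diffusion on a family of meshes, each of these condition numbers is bounded uniformly in the mesh and in $a$ if the maximum angle condition holds, and only if it holds on the interior elements.
\item[(c)] For isotropic elasticity with fixed $\lambda$ and $\mu$, statement (b) holds with the minimum angle condition.
\end{itemize}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{Thm:main} with Proposition~\ref{Prop:angles}, noting that $\sin^2\theta_1\le s\le\sin\theta_1$.
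\end{proof}

\begin{remark}
For isotropic diffusion in any dimension, $M_e=n_k^{-1}\sum_F\Pi_F$.
Let $\sigma_e=\min_{|\xi|=1}\max_t|t\cdot\xi|$, where $t$ runs over the unit edge vectors of $e$. For $k=1$ we have $\sigma_e^2/n_1\le c_e\le\sigma_e^2$, so the relevant condition is $\inf_e\sigma_e>0$, an angle condition of Jamet's type~\cite{Jamet}.
It suffices for every $k$. Indeed, $F'\subset F$ implies $|Q_{e,F'}\xi|_e\le|Q_{e,F}\xi|_e$, so $c_e$ is nondecreasing in $k$.
For general tensors, including those of three-dimensional elasticity, $c_e$ is a positive continuous function of the shape of $e$ and of $D_e/\tr D_e$. It is thus bounded below on shape-regular meshes if the $D_e$ have bounded condition numbers.
\end{remark}

\subsection{Homogeneous materials}
In this subsection the material is homogeneous and $k=d-1$, so $P\epsilon(u)$ is the ordinary average over each smoothing domain.
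The neighbors of a flat element can now compensate for its shape.

A \emph{patch} is a set $\omega$ of elements that is connected through facets. Put
\[
|\omega|=\sum_{e\in\omega}|e|,\qquad\Lambda(\omega)=|\omega|\sum_{e\in\omega}|e|^{-1}.
\]
For $0<\tau\le1/(d+1)$, we call $\omega$ \emph{$\tau$-anchored} if it contains at least one of the following:
\begin{itemize}
\item[(i)] an element with $c_e\ge\tau$;
\item[(ii)] an element with a facet on $\partial\Omega$;
\item[(iii)] a cycle of distinct elements, of odd length at least three, in which consecutive elements share a facet.
\end{itemize}
Conditions (ii) and (iii) involve neither the element shapes nor the material tensor.

\begin{theorem}
\label{Thm:patch}
Let the material be homogeneous and $k=d-1$.
\begin{itemize}
\item[(a)] Suppose that $\cT_h$ is covered by $\tau$-anchored patches with $\Lambda(\omega)\le\Lambda$, and that each element lies in at most $N$ of them. Then $\frac{\tau}{6N\Lambda}K\le\bar K\le K$.
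\item[(b)] Suppose that $\cT_h$ is an Alfeld refinement, that is, it arises from an arbitrary mesh by splitting each simplex into $d+1$ simplices at its barycenter. Then $\frac{d-1}{2(d+1)}K\le\bar K\le K$.
\end{itemize}
For $d=2$, the same bounds hold for $\bar K_{\SSE}$ with $\varphi$ applied to the lower constant.
\end{theorem}
\begin{proof}
Write $|\cdot|_D$ for the common norm $|\cdot|_e$, and put $m_e=|e|\,\epsilon(u)|_e$. If $e$ and $e'$ share the facet $F$, then
\begin{equation}
\label{facet}
\int_{s_F}|P\epsilon(u)|_D^2\,dx=\frac{|m_e+m_{e'}|_D^2}{(d+1)(|e|+|e'|)} .
\end{equation}

(a) Fix a patch $\omega$ and let $E_\omega=\sum_{e\in\omega}\int_e|P\epsilon(u)|_D^2\,dx$.
Let $e_0,\dots,e_l$ be a simple path in $\omega$, or a cycle as in (iii) with $e_l=e_0$. Then
\[
m_{e_0}-(-1)^lm_{e_l}=\sum_{i=0}^{l-1}(-1)^i(m_{e_i}+m_{e_{i+1}}).
\]
The facets crossed are distinct, and $\sum_i(|e_i|+|e_{i+1}|)\le2|\omega|$. Hence~\eqref{facet} and the Cauchy--Schwarz inequality give
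\begin{equation}
\label{path}
|m_{e_0}-(-1)^lm_{e_l}|_D^2\le2(d+1)|\omega|E_\omega\le\frac2\tau|\omega|E_\omega .
\end{equation}

Some $e_*\in\omega$ satisfies $|m_{e_*}|_D^2\le|\omega|E_\omega/\tau$.
In case (i), this follows from Lemma~\ref{Lem:local}.
In case (ii), the strain is unchanged on the boundary cell, whose volume is $|e_*|/(d+1)$.
In case (iii), the left-hand side of~\eqref{path} along the cycle is $4|m_{e_*}|_D^2$.

Joining any $e\in\omega$ to $e_*$ and using~\eqref{path}, we get $|m_e|_D^2\le6|\omega|E_\omega/\tau$. Therefore
\[
\sum_{e\in\omega}\int_e|\epsilon(u)|_D^2\,dx=\sum_{e\in\omega}\frac{|m_e|_D^2}{|e|}\le\frac{6\Lambda}{\tau}E_\omega .
\]
Summation over the patches proves (a).

(b) The $d+1$ children of a simplex have equal volumes, and any two of them share a facet. Their vectors $m_i$ satisfy
\[
\sum_{i<j}|m_i+m_j|_D^2=(d-1)\sum_i|m_i|_D^2+\Big|\sum_im_i\Big|_D^2 .
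\]
Summing~\eqref{facet} over these facets proves (b).
The statement for the SSE follows from Lemma~\ref{Lem:SSE}.
\end{proof}

For example, suppose that every triangle of a planar mesh has a node that lies on $\partial\Omega$ or has odd valence. Suppose also that the star of this node has at most $L$ triangles, whose areas differ by a factor of at most $\varrho$.
These stars are $\frac13$-anchored and $N\le3$, so $\kappa(K^{-1}\bar K)\le54\varrho L^2$.
This holds for arbitrarily flat triangles and is uniform in the incompressible limit.

For clamped bodies, the minimum angle condition can be weakened for a different reason: smoothing preserves the identity behind Korn's first inequality.
Let $\bar\nabla u$ denote the average of the full gradient over each smoothing domain.

\begin{theorem}
\label{Thm:Korn}
Consider homogeneous isotropic elasticity with $k=d-1$ and $\Gamma_D=\partial\Omega$. On every mesh,
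\begin{equation}
\label{Korn}
u^T\bar Ku=\mu\intO|\bar\nabla u|^2\,dx+(\lambda+\mu)\intO(\tr\bar\nabla u)^2\,dx .
\end{equation}
Consequently, if $c_0$ is the smallest eigenvalue of $K^{-1}\bar K$ for the Poisson problem on the same mesh, then
\[
\frac{\mu\,c_0}{\lambda+2\mu}\,K\le\bar K\le K .
\]
In the plane, $c_0\ge(1+\cos\gamma)/3$ if all angles are at most $\gamma\in[\pi/2,\pi)$.
\end{theorem}
\begin{proof}
Let $B(G)=(\tr G)^2-\tr(G^2)$. The energy density of a displacement gradient $G$ is
\[
\mu|G|^2+(\lambda+\mu)(\tr G)^2-\mu B(G).
\]
Integration by parts gives $\intO B(\nabla u)\,dx=0$, first for smooth compactly supported $u$ and then for $u\in H_0^1(\Omega)^d$ by density.

The jump of $\nabla u$ across a facet $F$ has rank at most one. Hence so does $\nabla u-\bar\nabla u$ on $s_F$.
The quadratic form $B$ vanishes on such matrices, and $\nabla u-\bar\nabla u$ has mean zero on $s_F$. Thus
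\[
\int_{s_F}B(\nabla u)\,dx=\int_{s_F}B(\bar\nabla u)\,dx+\int_{s_F}B(\nabla u-\bar\nabla u)\,dx=\int_{s_F}B(\bar\nabla u)\,dx .
\]
It follows that $\intO B(\bar\nabla u)\,dx=0$. Since $P\epsilon(u)$ is the symmetric part of $\bar\nabla u$, this proves~\eqref{Korn}.

Applying the scalar bound to each component of $u$ gives $u^T\bar Ku\ge\mu c_0\intO|\nabla u|^2\,dx$.
On the other hand, $\intO(\tr\nabla u)^2\,dx=\intO\tr((\nabla u)^2)\,dx\le\intO|\nabla u|^2\,dx$, so $u^TKu\le(\lambda+2\mu)\intO|\nabla u|^2\,dx$.
The last assertion follows from Theorem~\ref{Thm:main} and Proposition~\ref{Prop:angles}.
\end{proof}

In~\cite[Proposition~3.6]{LP}, a Poincar\'e--Friedrichs inequality is deduced from~\eqref{LP}. It holds in fact on every triangulation.

\begin{proposition}
\label{Prop:Poincare}
Consider the planar Poisson problem with $\Gamma_D=\partial\Omega$, and let $\Omega$ lie in a disc of radius $R$. Then
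\[
\intO u^2\,dx\le R^2\,u^T\bar Ku\le4R^2\,u^T\bar K_{\SSE}u,\qquad u\in V_h .
\]
\end{proposition}
\begin{proof}
Center the disc at the origin, and let $x_F$ be the midpoint of the edge $F$.
The edge midpoint rule is exact for quadratics on a triangle, so $\intO u^2\,dx=\sum_F|s_F|\,u(x_F)^2$. Integration by parts and the same rule give
\[
\intO u^2\,dx=-\intO u\,x\cdot\nabla u\,dx=-\sum_F|s_F|\,u(x_F)\,x_F\cdot\bar\nabla u|_{s_F}
\le R\Big(\intO u^2\,dx\Big)^{1/2}(u^T\bar Ku)^{1/2}.
\]
The second inequality of the proposition is Lemma~\ref{Lem:SSE}.
\end{proof}

\section{Improvement of preconditioners}
\label{Sec:Improvement}
Let $B$ be a symmetric positive definite preconditioner for $K$, such as the two-level Schwarz preconditioner studied in~\cite{LP}. Theorem~\ref{Thm:main} gives
\[
\kappa(B\bar K)\le\frac{\kappa(BK)}{c},\qquad\kappa(B\bar K_{\SSE})\le\frac{\kappa(BK)}{\varphi(c)} .
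\]
A single flat element makes $c$ small. However, the theorem also shows that it can spoil only a few eigenvalues, and these can be removed by a coarse correction.

Fix $\tau\in(0,1]$. Let $W_\tau\subset W_0$ be spanned by the eigenvectors of $M$ with eigenvalue less than $\tau$, and let $m=\dim W_\tau$. Define
\[
Y=\{y\in V_h:\text{ there is }\zeta\in W_\tau\text{ with }y^TKv=(\zeta,\epsilon(v))\text{ for all }v\in V_h\},
\]
so that $\dim Y\le m$.
Let $(A,\tau')$ be either $(\bar K,\tau)$ or $(\bar K_{\SSE},\tau/4)$, and let the columns of $R_0^T$ be a basis of $Y$. Set
\[
C=R_0^T(R_0AR_0^T)^{-1}R_0,\qquad\bar B=C+(I-CA)B(I-AC),
\]
with $C=0$ if $Y=\{0\}$.

\begin{theorem}
\label{Thm:prec}
Suppose that the eigenvalues of $BK$ lie in $[\alpha_0,\alpha_1]$ with $0<\alpha_0\le1\le\alpha_1$. Then, for every mesh and every material, the eigenvalues of $\bar BA$ lie in $[\tau'\alpha_0,\alpha_1]$.
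\end{theorem}
\begin{proof}
Let $S$ be the orthogonal projection of $W_0$ onto $W_\tau$.
Write $u=w+y$, where $y\in Y$ and $w$ is $K$-orthogonal to $Y$. By the definition of $Y$, we have $S\epsilon(w)=0$. Hence
\[
w^TKw=(\epsilon(w),\epsilon(u))=(\epsilon(w),(I-S)\epsilon(u)).
\]
The Cauchy--Schwarz inequality, \eqref{global}, and Lemma~\ref{Lem:SSE} now give
\begin{equation}
\label{stable}
w^TKw\le\|(I-S)\epsilon(u)\|^2\le\frac1\tau(M\epsilon(u),\epsilon(u))\le\frac1{\tau'}u^TAu .
\end{equation}

The operator $\bar BA$ is $A$-self-adjoint and equals the identity on $Y$. It therefore suffices to bound its Rayleigh quotient for $u$ that is $A$-orthogonal to $Y$.
For such $u$, put $f=Au$. Then $Cf=0$, so
\[
u^TA\bar BAu=f^TBf,\qquad\alpha_0f^TK^{-1}f\le f^TBf\le\alpha_1f^TK^{-1}f .
\]
Since $A\le K$, we have $f^TK^{-1}f\le u^TAu$.
Also $f^Tw=u^TAu$, so $(u^TAu)^2\le(f^TK^{-1}f)(w^TKw)$. By~\eqref{stable}, this implies $f^TK^{-1}f\ge\tau'u^TAu$.
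\end{proof}

For planar isotropic diffusion and $\tau=(1+\cos\gamma)/3$ with $\gamma\in[\pi/2,\pi)$, Proposition~\ref{Prop:angles} shows that $m$ is at most the number of triangles with an angle larger than $\gamma$.
For instance, one coarse function per obtuse triangle gives $\kappa(\bar B\bar K)\le3\alpha_1/\alpha_0$ on every triangulation and for every $a$.
Building $Y$ takes $m$ solves with $K$, so the construction is intended for meshes with few bad elements.

\section{Extremal examples}
\label{Sec:Examples}
Theorem~\ref{Thm:main}(b) uses a high contrast to attain the bounds. We now show that they are sharp, exactly or in order, for the planar Poisson problem itself.
Let $\kappa_{\ES}(\gamma)$ and $\kappa_{\SSE}(\gamma)$ be the suprema of $\kappa(K^{-1}\bar K)$ and $\kappa(K^{-1}\bar K_{\SSE})$ for this problem. The suprema are taken over all polygons, with $\Gamma_D=\partial\Omega$, and all triangulations with angles at most $\gamma$.

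\begin{lemma}
\label{Lem:periodic}
Let $\cT$ be a doubly periodic triangulation of $\R^2$ with angles at most $\gamma$, and suppose that every disc lies in a polygon made of its elements.
Let $U$ be nonconstant, periodic, continuous, and piecewise linear on $\cT$. Let $r(U)$ and $r_{\SSE}(U)$ be the ratios of its smoothed energies to its standard energy over one period.
Then $\kappa_{\ES}(\gamma)\ge1/r(U)$ and $\kappa_{\SSE}(\gamma)\ge1/r_{\SSE}(U)$.
\end{lemma}
\begin{proof}
For large $n$, take a polygon made of elements of $\cT$ that contains the disc $\{|x|\le2n\}$.
Let $u_n$ agree with $U$ at the nodes with $|x|\le n$ and vanish at the other nodes.
Each energy of $u_n$ equals $\pi n^2$ times the mean density of the corresponding energy of $U$, up to $O(n)$. Hence $r(u_n)\to r(U)$ and $r_{\SSE}(u_n)\to r_{\SSE}(U)$.

Next, fix a smooth $\psi\ne0$ supported in the unit disc, and let $v_n$ interpolate $n\psi(x/n)$.
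The gradient of $v_n$ and its smoothed values all equal $(\nabla\psi)(x/n)+O(1/n)$. Hence $r(v_n)\to1$ and $r_{\SSE}(v_n)\to1$.
Comparing the Rayleigh quotients of $u_n$ and $v_n$ proves the lemma.
\end{proof}

\begin{theorem}
\label{Thm:sharp}
The following values are exact:
\[
\begin{array}{c|ccc}
\gamma&\pi/3&\pi/2&2\pi/3\\\hline
\kappa_{\ES}(\gamma)&2&3&6\\
\kappa_{\SSE}(\gamma)&16/5&6&16
\end{array}
\]
For every $\gamma\in(\pi/2,\pi)$, both $\kappa_{\ES}(\gamma)$ and $\kappa_{\SSE}(\gamma)$ are at least $12/(7\sin^2\gamma)$. Thus the bounds of Corollary~\ref{Cor:angles}(a) exceed the true suprema by factors of at most $7/2$ and $14$, respectively.
\end{theorem}
\begin{proof}
The upper bounds in the table follow from Theorem~\ref{Thm:main} and Proposition~\ref{Prop:angles}.
For the lower bounds we use three tilings by congruent isosceles triangles with apex angle $\gamma$:
\begin{itemize}
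\item for $\gamma=\pi/3$, the equilateral tiling, with one class of its three-coloring taken as the apexes;
\item for $\gamma=\pi/2$, the square grid with both diagonals drawn in each square;
\item for $\gamma=2\pi/3$, the Alfeld refinement of the equilateral tiling.
\end{itemize}
Let $U=1$ at the apexes and $U=0$ at the other nodes.
Reflection in an edge $F$ exchanges the two adjacent triangles and preserves $U$ on their union. The smoothed gradient on $s_F$ is therefore $\Pi_F\nabla U$.
On each triangle, $\nabla U$ is normal to the base. It is thus an eigenvector of $M_e$ with eigenvalue
\[
\rho=\tfrac23\cos^2(\gamma/2)=\tfrac13(1+\cos\gamma).
\]
Hence $r(U)=\rho$ and, by~\eqref{SSE}, $r_{\SSE}(U)=\varphi(\rho)$. Lemma~\ref{Lem:periodic} gives the table.

Now let $\gamma\in(\pi/2,\pi)$ and $\delta=\tan(\pi-\gamma)$. Define
\[
p_0=(0,0),\quad p_1=(2,\delta),\quad p_2=(3,0),\quad p_3=(5,\delta),\quad p_{i+4}=p_i+(4,0).
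\]
The triangles $e_i=p_ip_{i+1}p_{i+2}$, $i\in\mathbb Z$, tile the strip $0\le y\le\delta$. Their largest angle is $\gamma$, attained in $e_2$ and $e_3$.
Let $U(p_0)=U(p_3)=0$ and $U(p_1)=U(p_2)=1$, with period $4$ in $x$. Extend the mesh and $U$ to the plane by reflections in the lines $y=j\delta$, $j\in\mathbb Z$. Then
\begin{align*}
|e_0|=|e_1|&=3\delta/2,&\nabla U|_{e_0}=-\nabla U|_{e_1}&=\tfrac13(1,\delta^{-1}),\\
|e_2|=|e_3|&=\delta/2,&\nabla U|_{e_2}=-\nabla U|_{e_3}&=(-1,\delta^{-1}).
\end{align*}
The standard energy of these four triangles is $\frac43\delta(1+\delta^{-2})$.

Smoothing removes every vertical component.
The smoothed gradient is zero between $e_0$ and $e_1$, and between $e_2$ and $e_3$.
Between $e_1$ and $e_2$, and between $e_3$ and $e_4$, it is $(\mp\frac12,0)$ on a domain of area $2\delta/3$. These two edges contribute $\delta/3$.
On the cells at the horizontal edges it is $(\partial_xU,0)$, and these four cells contribute $\delta/9+\delta/3$.
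The smoothed energy is therefore $7\delta/9$, and
\[
r_{\SSE}(U)\le r(U)=\frac7{12}\,\frac{\delta^2}{1+\delta^2}=\frac7{12}\sin^2\gamma .
\]
Lemma~\ref{Lem:periodic} gives the lower bound.
Finally, the quotient of $3/(1+\cos\gamma)$ by $12/(7\sin^2\gamma)$ is $\frac74(1-\cos\gamma)<\frac72$, and $\varphi(s)\ge s/4$.
\end{proof}

For comparison, the values computed in~\cite[Table~1]{LP} on the finest structured mesh of right triangles are $2.09$ and $3.38$. The optimal bounds over all nonobtuse meshes are $3$ and $6$.

\section{Remarks on node-based strain smoothing}
\label{Sec:NS}
In the NS-FEM, the smoothed gradient at a node is the average of $\nabla u$ over the star of that node. This is the case $k=0$, in which there are no tangent directions and $M_e=0$.
Lee and Park showed, by a one-dimensional example and by planar computations, that its stiffness matrix $\bar K_{\NS}$ need not be equivalent to $K$~\cite[Section~6]{LP}.
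A macroelement argument, in the spirit of~\cite{Stenberg}, shows that this failure depends on the mesh.

\begin{proposition}
Consider the planar Poisson problem and a triangulation with all angles at least $\theta>0$. Split each triangle $ABC$ at its barycenter $q$, and then split $ABq$ and $BCq$ at their barycenters $p$ and $p'$.
On the resulting mesh, $c(\theta)K\le\bar K_{\NS}\le K$, where $c(\theta)>0$ depends only on $\theta$.
\end{proposition}
\begin{proof}
The upper bound holds because averaging is an orthogonal projection.
For the lower bound, suppose first that the smoothed gradients at $p$, $p'$, and $q$ vanish.
The star of $p$ is the triangle $ABq$. By the divergence theorem, the average of $\nabla u$ over it is the gradient of the affine interpolant of $u$ at $A,B,q$. Hence $u(A)=u(B)=u(q)$, and likewise $u(B)=u(C)=u(q)$.

Subtract this common value from $u$. The star of $q$ is the pentagon $ApBp'C$, and the integral of $\nabla u$ over it is a rotation by a right angle of
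\[
\tfrac12u(p)(B-A)+\tfrac12u(p')(C-B).
\]
Thus $u(p)=u(p')=0$, and so $\nabla u=0$ on $ABC$.

By equivalence of norms, on a reference triangle the energy of the smoothing domains of $p,p',q$ controls $\int_{ABC}|\nabla u|^2\,dx$.
An affine map with matrix $J$ multiplies all gradients by $J^{-T}$ and all areas by $|\det J|$. It therefore changes the constant by at most the squared condition number of $J$, which is bounded in terms of $\theta$.
These smoothing domains lie in $ABC$, so we may sum over the original triangles.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
The element matrices~\eqref{Me} bound the whole spectrum of the smoothed stiffness matrices relative to the standard one, on arbitrary simplicial meshes. With the laminate rule, they give the best contrast-independent lower constant whenever the worst element is interior.
For the planar Poisson problem, the theorem of Lee and Park holds under the maximum angle condition alone, with explicit constants of optimal order.

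Three questions remain open for homogeneous materials.
We have found $\kappa_{\ES}(\gamma)$ and $\kappa_{\SSE}(\gamma)$ exactly for only three values of $\gamma$.
Theorem~\ref{Thm:patch} shows that the maximum angle condition is not necessary in this case, but we do not have a condition that is both necessary and sufficient.
Finally, Theorem~\ref{Thm:Korn} uses the clamped boundary, and we do not know whether the maximum angle condition suffices for elasticity with a traction boundary.

\end{document}
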